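# Exponential Plateaus in Disentanglement via Mechanism Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

*Disentanglement via mechanism sparsity* guarantees that a sparsest model of the data recovers the latent factors, completely or partially. That model is sought by removing edges from a complete graph, using either a penalty or a shrinking edge budget. We show that identifiability does not make this search efficient. On every bounded-degree temporal graph with $d$ factors, each having a parent, there are smooth mechanisms that satisfy all assumptions of the theory and make the penalized objective *exactly constant* on all but an $\exp(-cd^{2/3})$ fraction of the rotations of the ground truth. This holds for all penalties at once, and the exponent $2/3$ is optimal. We then show that an annealed budget can be exponentially better than every schedule of penalties. Finally, we construct a system with $3\log_2 d$ parents per factor on which any search guided by best-scoring graphs needs $e^{cd}$ rounds to improve on a random rotation, under any schedule and even with nonlinear encoders.

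## 1 Introduction

Causal representation learning aims to recover latent variables, and the graph relating them, from low-level observations. Lachapelle et al. (2022) showed that sparsity of this graph can make the variables *identifiable*, and estimated them with a penalty on the number of edges. Lachapelle and Lacoste-Julien (2022) extended the guarantee to arbitrary graphs. They also replaced the penalty by a constraint whose budget decreases during training. They preferred the budget for its interpretability and found the schedule helpful in experiments.

These guarantees concern global optima. Training starts from a dense model, and with Gaussian transitions every rotation of the ground truth gives a dense model that fits perfectly. It is therefore natural to ask for a stronger theorem: under the same assumptions, does the sparsity objective lead from a dense fit to a disentangled one?

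**Contributions:** We answer negatively, with infinite data and linear mixing. We study searches that repeatedly select the best graph for their current representation and then update the representation in any way they like (Def. 2).

1. Every bounded-degree temporal graph without parentless nodes carries mechanisms on which any schedule of penalties needs $\exp(cd^{2/3})$ rounds (Thm. 3). The cause is an exact plateau, and our estimate of its size has the optimal exponent.
2. On one system, lowering the budget one edge at a time succeeds in $d$ rounds from every initial rotation, while every schedule of penalties needs exponentially many (Thm. 4).
3. On another, every schedule of budgets or penalties needs $e^{cd}$ rounds, even with nonlinear encoders (Thm. 5). Gradual edge removal fails there too (Prop. 6).

Later theory covers nonparametric transitions (Lachapelle et al., 2026), other sparsity criteria (Matthes et al., 2026) and state-dependent graphs (Baumgartner et al., 2026), again at the optimum. The last of these reports that leaving the entangled solution is difficult in practice. We know of no published lower bound for this search.

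Several ideas below are borrowed. Penalties see only the concave envelope of a trade-off (Everett, 1963), and Gallego-Posada et al. (2022) advocate constraints for sparse networks. Hiding a solution behind a random symmetry is standard in oracle complexity (Vondrák, 2013; Woodworth and Srebro, 2016). Our plateaus are related to barren plateaus (McClean et al., 2018) and to the information exponent (Ben Arous et al., 2021). In those settings the gradient is small, whereas here graph selection makes it vanish exactly.

## 2 Background

### 2.1 A latent causal model

We use the Gaussian case of the model of Lachapelle and Lacoste-Julien (2022), without observation noise:
$$Z^t=\mu(Z^{t-1},A^{t-1})+\xi^t,\qquad \xi^t\sim\mathcal N(0,I_d),\qquad X^t=\mathbf f(Z^t).$$
The *mechanism* $\mu_i$ depends only on the parents $\mathbf{Pa}_i$ of factor $i$ in a graph $G$. We write $\mathbf{Ch}_j$ for the children of a factor or action $j$.

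A *temporal system* has two frames, no actions, and $Z^1\sim\mathcal N(0,I)$. An *action system* has one frame, driven by observed actions. In all our systems $\mu$ has mean zero and covariance $I$. The mixing is $\mathbf f(z)=R^\top z$, where $R$ is a hidden, uniformly random orthogonal matrix.

### 2.2 Identifiability via mechanism sparsity

**Theorem 1** (Lachapelle and Lacoste-Julien, 2022; Gaussian case). *Suppose that:*

1. ***[Sufficient variability]*** *The differences between values of $\mu$ span $\mathbb R^d$.*
2. ***[Sufficient time-variability]*** *The Jacobians $D_z\mu$ span all matrices supported on the temporal part of $G$.*
3. ***[Sufficient action-variability]*** *For each action $\ell$, the changes in $\mu$ caused by changing only $a_\ell$ span all vectors supported on $\mathbf{Ch}_\ell$.*

*Then any model with the same distribution and $\|\hat G\|_0\le\|G\|_0$ satisfies, after relabelling, $\hat G=G$ and $z=C\hat z+\text{const}$. Here $C_{ij}=0$ unless $\mathbf{Pa}_i\subseteq\mathbf{Pa}_j$ and $\mathbf{Ch}_i\subseteq\mathbf{Ch}_j$.*

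The *graphical criterion* holds when this forces $C$ to be diagonal. Disentanglement is measured by the MCC, the mean absolute correlation between true and learned factors under the best matching.

### 2.3 Sparse model estimation

An *autoencoder* $w$ produces learned factors $\hat Z_1,\dots,\hat Z_d$, with encoder means $g_1(X),\dots,g_d(X)$. A graph $\hat G$ gives each learned factor $b$ a set $H_b$ of parents, chosen among the actions or the previous learned factors. The variance explained by a set $H$ is
$$v_b(H):=\operatorname{Var}\,\mathbb E[\hat Z_b\mid\text{the parents in }H].$$
Maximizing the population ELBO, or the likelihood of an invertible model, over the Gaussian mechanisms gives the *score*
$$\mathcal L(w,\hat G)=\mathcal L_0(w)+\sum_{b=1}^d\psi_b\big(v_b(H_b)\big).\tag{1}$$
Here $\psi_b(v)=v/2$ if the transition variance is fixed to one, and $\psi_b(v)=-\frac12\log(1-v/\operatorname{Var}\hat Z_b)$ if it is learned. Our results cover both cases. The term $\mathcal L_0$ depends on the data only through the laws of single frames.

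A *best graph* at *price* $\alpha\ge0$ maximizes $\mathcal L(w,\hat G)-\alpha\|\hat G\|_0$. A best graph at *budget* $\beta$ maximizes $\mathcal L(w,\hat G)$ subject to $\|\hat G\|_0\le\beta$. A price may be a fixed penalty or the current value of a Lagrange multiplier.

A *rotation* is an autoencoder $\hat z=W^\top x$ with $W$ orthogonal. Then $\hat z_b=u_b^\top z$, where $u_b$ is column $b$ of $U:=RW$. Each rotation fits the data exactly with the complete graph. On rotations, $\mathcal L_0$ is a constant and all $\psi_b$ equal one convex function $\psi$, with
$$\psi(0)=0,\qquad \tfrac14\le\psi'\le\tfrac12\ \text{ on }[0,1].\tag{2}$$

## 3 Lower Bounds for Sparsity-Driven Search

### 3.1 Searching with the sparsity objective

**Definition 2** (Sparsity-driven search). *Fix a class $\mathcal W$ of autoencoders. A **search** is a randomized procedure that knows everything about the system except $R$. In each round it chooses $w\in\mathcal W$ and a price or a budget. It receives a best graph $\hat G$, with ties broken in a fixed order, and the entire function $\mathcal L(\cdot,\hat G)$ on $\mathcal W$. After $N$ rounds it outputs an element of $\mathcal W$. The search **escapes** if this output has MCC above $3\sqrt{\log d/d}$.*

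A search may use derivatives of any order, random restarts, adaptive schedules, or a globally optimal refit for the selected graph. Escaping is a very weak goal, since $\sqrt{\log d/d}$ is the scale of the largest correlations in a random rotation.

The definition makes two idealizations. The mechanisms are refitted but not inspected, and the graph keeps up with the representation. Prop. 6 relaxes the second.

### 3.2 A plateau for every bounded-degree graph

Let $G$ be a temporal graph in which each factor $i$ has $k_i\in\{1,\dots,\Delta\}$ parents and at most $\Delta$ children. Consider the additive mechanisms
$$\mu_i(z)=k_i^{-1/2}\sum_{j\in\mathbf{Pa}_i}\phi_{ij}(z_j).\tag{3}$$
For each $j$, we require the functions $1$, $x$ and $(\phi_{ij})_{i\in\mathbf{Ch}_j}$ to be smooth and orthonormal under $\mathcal N(0,1)$. Normalized Hermite polynomials of degrees $2,3,\dots$ are one choice.

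**Theorem 3** (Plateau). *The system (3) satisfies the assumptions of Thm. 1. There are $c=c(\Delta)>0$ and an absolute constant $C$ such that, for large $d$:*

1. *For all but an $\exp(-cd^{2/3})$ fraction of orthogonal matrices $U$,*
$$v_b(H)<|H|/d\qquad\text{for all }b\text{ and all }H\ne\emptyset,[d].\tag{4}$$
2. *For every price, and every budget divisible by $d$, the best graphs and the optimal value are the same at all $U$ satisfying (4). A search over rotations that uses these prices and budgets escapes with probability at most $N\exp(-cd^{2/3})+1/d$.*
3. *For $G=I$ and $\phi_{ii}(x)=(x^2-1)/\sqrt2$, the optimal value at price $\psi(1)/d$ exceeds its plateau value on at least an $\exp(-Cd^{2/3})$ fraction of the $U$.*

See App. A.3 for a proof. Condition (4) is open, so every point of the plateau is a non-strict local optimum among rotations. Part 3 shows that the exponent in part 1 cannot be improved.

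The **essential feature** of (3) is that the mechanisms have no linear component. Sufficient time-variability asks for nonlinearity and allows this.

#### 3.2.1 An example & interpretation

Take the $d$ independent quadratic processes of part 3. Their graph is diagonal, so Thm. 1 promises complete disentanglement.

After a random rotation, each mechanism is a quadratic form spread over all $d^2$ pairs of learned factors. Keeping $h$ parents keeps about a fraction $(h/d)^2$ of its variance. Edges thus have increasing returns, and a best graph gives each factor either every parent or none.

With budget $d$, the ground truth predicts all $d$ factors. A random rotation spends the whole budget on predicting one. The score of that graph is the same for all rotations, so it gives no direction in which to move.

### 3.3 An annealed budget can beat every price

Thm. 3 leaves out the budgets that force an incomplete parent set. Such budgets can be decisive. For $d\ge3$, let $A$ be uniform on $\{-1,1\}^d$ and let
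$$\mu_i(a)=\prod_{\ell\ne i}a_\ell.\tag{5}$$

**Theorem 4** (Budgets versus prices). *The system (5) satisfies the assumptions of Thm. 1 and the graphical criterion.*

1. *A search over rotations that uses only prices and the final budget $\|G\|_0=d^2-d$ escapes with probability at most $2Nd^2e^{-(d-1)/2}+1/d$.*
2. *For $t=1,\dots,d$, select a best graph at budget $d^2-t$ and follow the gradient flow of its score over rotations to its limit. From every initial rotation, this ends with MCC equal to one.*

See App. A.4 for a proof. The annealed constraint can therefore be exponentially more powerful than the penalty, in addition to being easier to interpret.

### 3.4 A system that defeats every schedule

Let $d=2^p$ and index the factors by $i\in\{0,1\}^p$. There are $4p$ independent actions, each uniform on $[0,1]$:

- $2p$ *key* actions $a_{t,y}$, for $t\in[p]$ and $y\in\{0,1\}$, with children $\{i:i_t=y\}$;
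- $2p$ *shared* actions, which are parents of every factor.

Dealing the binary digits of an action $a$ into $d$ piles gives independent uniform variables $\omega_i(a)$, one per factor. Let $\Phi^{-1}$ be the Gaussian quantile function, set to zero at $0$ and $1$. Define
$$\mu_i(a)=\frac1{\sqrt2}\,\Phi^{-1}\Big(\sum_{t=1}^p\omega_i(a_{t,i_t})\bmod 1\Big)+\frac1{\sqrt{4p}}\sum_{\ell\text{ shared}}\Phi^{-1}\big(\omega_i(a_\ell)\big).\tag{6}$$

**Theorem 5** (No schedule suffices). *The system (6) has $3\log_2d$ parents per factor and satisfies the assumptions of Thm. 1 and the graphical criterion. There is an absolute $c>0$ such that the following holds for large $d$. Let $\mathcal W$ contain all autoencoders with finite score and square-integrable factors such that*
$$v_b(\text{all actions})\ge e^{-cd}\operatorname{Var}g_b(X)>0\qquad\text{for all }b.\tag{7}$$
*Then every search over $\mathcal W$, with arbitrary prices and budgets, escapes with probability at most $Ne^{-cd}+1/d$.*

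See App. A.5 for a proof. The **encoders** need not be linear, continuous or invertible. Condition (7) does not depend on $R$, and it excludes only factors that are almost perfectly unpredictable.

The **digits** in (6) make all conditional laws Gaussian, which we need only for nonlinear encoders. Over rotations, only the first two moments of the conditional means enter the score. The bound then also holds for smooth mechanisms. Choose distinct positive integers $n_i$, and replace the two quantile expressions by $\prod_t\sqrt2\cos(2\pi n_ia_{t,i_t})$ and $\sqrt2\cos(2\pi n_ia_\ell)$.

The same system defeats methods whose graph lags behind the representation.

**Proposition 6** (Gradual edge removal). *Modify Def. 2 as follows. Initially all edges are locked. In each round the search submits a rotation and any number of graphs containing all locked edges, and receives their score functions. An edge is unlocked if deleting it from a submitted graph would lower the score by less than $1/32$. On the system (6), the bound of Thm. 5 still holds.*

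A shared edge is worth at most $1/(8p)$, and some shared edge remains as long as there are at least $\|G\|_0$ edges. The proposition therefore covers repeated deletion of the cheapest edge. It also covers projected gradient ascent on edge probabilities initialized at one, with any step sizes and any multipliers below $1/32$. This cap is mild, because a price above $1/(8p)$ already removes edges from the ground truth.

## 4 Conclusion

The assumptions that make mechanism sparsity identifiable do not make its objective informative near a typical dense fit. Penalties can fail on every bounded-degree temporal graph without parentless nodes. Annealed budgets are sometimes exponentially better, but they can fail as well.

These bounds concern a search strategy. They do not say that identification is computationally hard: in (6), varying one key action reveals the span of its children. They also do not cover the Gumbel-Softmax iterates used in practice, whose edge probabilities are never exactly zero or one. For such methods, the results show that progress on these systems has to come from outside our model, for instance from suboptimal graphs or imperfectly fitted mechanisms.

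## A Theory

### A.1 First insight

A search learns nothing from answers that it could have predicted.

**Lemma 7** (Predictable answers). *Suppose that every query has a default answer, independent of $R$, which is correct with probability at least $1-\delta$. Suppose also that $\mathcal W$ consists of rotations, or that the law of $X$ does not depend on $R$. Then a search escapes with probability at most $N\delta+1/d$.*

*Proof.* Fix the random seed and run the search against the default answers. This gives $N$ queries and an output $g$ that do not depend on $R$. With probability at least $1-N\delta$, all these answers are correct, and the real run is identical.

Let $y_b$ be the vector of correlations between $g_b(X)$ and the coordinates of $X$. It does not depend on $R$, and $\|y_b\|\le1$ because $X$ has isotropic covariance. The correlation of $g_b(X)$ with $Z_i$ is $(Ry_b)_i$. By (F1) below, one of these $d^2$ numbers exceeds $3\sqrt{\log d/d}$ in absolute value with probability at most $2d^{-5/2}\le1/d$. ∎

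**Lemma 8** (All or nothing). *Suppose there are $d$ candidate parents and a rotation satisfies (4). Then at every price, and at every budget divisible by $d$, each parent set of a best graph is empty or full. The best graphs and their score functions over rotations do not depend on $U$ or $R$.*

*Proof.* Since $\operatorname{Cov}\mu=I$, we have $v_b(\emptyset)=0$ and $v_b([d])=1$ for every rotation. By (4) and convexity,
$$\psi(v_b(H))\le\psi(1)|H|/d,$$
with equality only if $H$ is empty or full.

At price $\alpha$, any other $H$ scores strictly less than $\frac{|H|}d(\psi(1)-\alpha d)\le\max\{0,\psi(1)-\alpha d\}$. At budget $kd\le d^2$, the sum in (1) is at most $k\psi(1)$. Equality holds exactly when $k$ sets are full and the rest are empty. ∎

### A.2 Central lemmas

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. Besides the inequalities of Hoeffding and McDiarmid, we use four standard facts.

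**(F1)** If $x$ is uniform on the unit sphere of $\mathbb R^d$, then $\mathbb P(|x_1|\ge t)\le2e^{-dt^2/2}$ (Ball, 1997).

**(F2)** Let $F$ be $K$-Lipschitz on the unit sphere of $\mathbb R^n$, or on $SO(n)$ with the Frobenius metric. Then $\mathbb Ee^{s(F-\mathbb EF)}\le e^{C_0s^2K^2/n}$ for all $s$, with $C_0$ absolute. Hence $\mathbb P(|F-\mathbb EF|>t)\le2e^{-nt^2/(4C_0K^2)}$ (Meckes, 2019, Ch. 5).

**(F3)** The unit sphere of $\mathbb R^n$ has a $\frac12$-net of size at most $5^n$ and a $\frac14$-net of size at most $9^n$. We have $\|M\|\le2\max\|Mx\|$ over a $\frac12$-net, and $\|M\|\le2\max|x^\top My|$ over a pair of $\frac14$-nets (Vershynin, 2018, Ch. 4).

**(F4)** Let $Y\sim\mathcal N(0,I)$ and let $g(Y)$ be square-integrable. Its normalized Hermite coefficients form symmetric tensors $t_n\in(\mathbb R^d)^{\otimes n}$ with $\sum_{n\ge1}\|t_n\|^2=\operatorname{Var}g(Y)$. Suppose $Y=Y'+Y''$, where $Y'\sim\mathcal N(0,\Sigma)$ is $\mathcal F$-measurable and $Y''$ is Gaussian and independent of $\mathcal F$. Then Mehler's formula (Janson, 1997, Ch. 4) gives
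$$\operatorname{Var}\,\mathbb E[g(Y)\mid\mathcal F]=\sum_{n\ge1}\langle t_n,\Sigma^{\otimes n}t_n\rangle.$$

**Lemma 9** (Submatrices). *Let $U$ be a uniform orthogonal matrix, with $d$ large, and let $\eta>0$. With probability at least $1-e^{-\eta d/8}$, all nonempty sets $J$ of rows and $H$ of columns satisfy*
$$\|U_{J,H}\|^2\le\eta+16(|J|+|H|)\frac{\log d}{d}.$$

*Proof.* Let $k=|J|+|H|$. By (F1) and (F3), $\mathbb P(\|U_{J,H}\|>t)\le2\cdot9^ke^{-dt^2/8}$. There are at most $(2d)^k$ pairs of total size $k$. The failure probability is thus at most $e^{-\eta d/8}\sum_{k\ge2}2(18/d)^k\le e^{-\eta d/8}$. ∎

The next lemma is what lets us treat nonlinear encoders.

**Lemma 10** (Tensor powers of a rotated matrix). *For each $\epsilon\in(0,1)$ there is $c_1>0$ with the following property. Let $B$ be symmetric with $\|B\|\le1$, let $\kappa=\|B\|_F/\sqrt d$, and let $\Sigma=R^\top BR$. Then*
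$$\|\mathbb E\,\Sigma^{\otimes j}\|\le(\kappa+\epsilon)^j\qquad\text{for }1\le j\le c_1d.$$

*Proof.* Let $\Pi=\Sigma_m\cdots\Sigma_1$ be a product of independent copies of $\Sigma$, and put $\lambda=\kappa+\epsilon/2$.

For a fixed unit vector $x$, the norm $\|\Pi x\|$ is distributed as a product of $m$ independent copies of $\|By\|$, with $y$ uniform on the sphere. The function $y\mapsto\|By\|$ is 1-Lipschitz and has mean at most $\kappa$. The AM–GM inequality and (F2) give
$$\mathbb P(\|\Pi x\|>\lambda^m)\le e^{-\epsilon^2md/(16C_0)}.$$
Choose $m=m(\epsilon)$ so that this is at most $(5e)^{-d}$, and so that $4^{1/m}\lambda\le\kappa+\epsilon$ for all $\kappa\in[0,1]$. By (F3), $\|\Pi\|\le2\lambda^m$ except with probability $e^{-d}$. In all cases $\|\Pi\|\le1$.

Let $c_1=1/(m\log(2/\epsilon))$. For $j\le c_1d$ we have $e^{-d}\le(\epsilon/2)^{mj}\le\lambda^{mj}$. Since $\mathbb E\,\Sigma^{\otimes j}$ is symmetric and its $m$th power is $\mathbb E\,\Pi^{\otimes j}$,
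$$\|\mathbb E\,\Sigma^{\otimes j}\|^m\le\mathbb E\|\Pi\|^j\le(2\lambda^m)^j+e^{-d}\le(4\lambda^m)^j.$$
Taking $m$th roots finishes the proof. ∎

### A.3 Proof of Theorem 3

Orthonormality gives $\operatorname{Cov}\mu=I$, hence sufficient variability. Suppose a matrix $M$ supported on $G$ is orthogonal to all Jacobians. Then, for each $j$, the function $\sum_iM_{ij}k_i^{-1/2}\phi_{ij}$ has constant derivative, so it is affine. Orthonormality forces $M=0$, which proves sufficient time-variability.

For part 1, a union bound lets us fix $b$. Put $u=u_b$. We say that an event holds *typically* if it fails with probability at most $\exp(-c'd^{2/3})$ for some $c'=c'(\Delta)>0$. All $o(\cdot)$ and $O(\cdot)$ terms are uniform given $\Delta$.

**Step 1: Reduction to two inequalities.** Expand in normalized Hermite polynomials:
$$u^\top\mu(z)=\sum_j\sum_{n\ge2}\gamma_{nj}\,\mathrm h_n(z_j).$$
Let
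$$s_j:=\sum_n\gamma_{nj}^2=\sum_{i\in\mathbf{Ch}_j}u_i^2/k_i,\qquad S:=\operatorname{diag}(s),$$
so that $\operatorname{tr}S=1$. Define the diagonal matrices $T_0=\operatorname{diag}(\gamma_{2j})_j$ and $T_j=(s_j-\gamma_{2j}^2)^{1/2}e_je_j^\top$ for $j\in[d]$. They satisfy $\sum_{r=0}^dT_r^2=S$.

Let $P$ be the projection onto the span of the columns of $U$ indexed by $H$. By (F4), $v_b(H)=\sum_{n\ge2}\|P^{\otimes n}t_n\|^2$ with $t_n=\sum_j\gamma_{nj}e_j^{\otimes n}$. Keeping the projection in only the first two tensor factors gives
$$v_b(H)\le q(H):=\sum_{r=0}^d\|PT_rP\|_F^2=\sum_{b',b''\in H}\ \sum_{r=0}^d(u_{b'}^\top T_ru_{b''})^2.$$
We will show that, typically,
$$q(H)\le0.7\,h/d\quad\text{whenever }1\le h:=|H|\le d/2,\tag{8}$$
$$u_{b'}^\top Su_{b'}\ge0.9/d\quad\text{for all }b'.\tag{9}$$
Inequality (8) gives (4) for small sets. For their complements, inclusion–exclusion gives
$$q(H^c)=1-2\sum_{b'\in H}u_{b'}^\top Su_{b'}+q(H)\le1-1.1\,h/d<|H^c|/d.$$

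**Step 2: The large entries of $u$.** Put $\epsilon=1/(30\Delta)$, $\eta=\epsilon d^{-1/3}$ and $\theta=d^{-5/6}$. Let
$$J_0=\{i:u_i^2>\theta\},\qquad J=J_0\cup\bigcup_{i\in J_0}\mathbf{Pa}_i.$$
For $j\notin J$ we have $u_j^2\le\theta$ and $s_j\le\Delta\theta$.

Split each diagonal matrix into its entries in $J$ and outside $J$, writing $T_r=T_r'+T_r''$ and $S=S'+S''$. Define $q'$ and $q''$ accordingly. Then $\sqrt q\le\sqrt{q'}+\sqrt{q''}$.

The conclusion of Lemma 9 holds typically. Assume it in this step, and assume $J_0\neq\emptyset$, since otherwise $S'$ and $q'$ vanish. The mass $\sigma=\sum_{i\in J_0}u_i^2$ is at least $\theta|J_0|$, so
$$\sigma\le\eta+32|J_0|\frac{\log d}d\le\eta+\frac\sigma2.$$
Hence $\sigma\le2\eta$ and $|J|\le2(\Delta+1)\eta/\theta=O(\sqrt d)$. It follows that
$$\operatorname{tr}S'\le\sigma+\Delta\theta|J|\le6\Delta^2\eta.\tag{10}$$
Lemma 9 also gives $\|U_{J,H}\|^2\le\min\{1,\,2\eta+16h\log d/d\}$. Therefore
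$$q'(H)\le\|U_{J,H}\|^4\operatorname{tr}S'\le6\Delta^2\eta\Big(8\eta^2+\frac{32h\log d}d\Big)\le0.0025\,\frac hd.\tag{11}$$

**Step 3: The small entries of $u$.** Condition first on the absolute values of the $u_i$. These determine $J$, and the signs remain independent and uniform.

The second Hermite coefficient of each $\phi_{ij}$ is at most one in absolute value. So for fixed weights $y_j$, the sum $\sum_{j\notin J}\gamma_{2j}y_j$ is a Rademacher sum of variance at most $\Delta\max_{j\notin J}y_j^2$. Apply Hoeffding's inequality with $y_j=1$ and with $y_j=u_j^2$. Typically,
$$|\operatorname{tr}T_0''|\le\epsilon d^{1/3},\qquad|u^\top T_0''u|\le\epsilon d^{-1/2}.\tag{12}$$

Now condition only on a vector $u$ satisfying (10) and (12). The other columns form a uniform orthonormal basis of $u^\perp$. We bound the mean of $\sum_r(u_{b'}^\top T_r''u_{b''})^2$ in four cases.

- If $b'=b''=b$, it is at most $\epsilon^2/d+\theta^2$.
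- If exactly one index equals $b$, it is at most $u^\top S''u/(d-1)=o(1/d)$.
- If $b'=b''\ne b$, it equals $\sum_r\big[(\operatorname{tr}\tilde T_r)^2+2\|\tilde T_r\|_F^2\big]/(d^2-1)$, where $\tilde T_r$ is the compression of $T_r''$ to $u^\perp$. This is $O(d^{-4/3})$, by (12) and because $\sum_{r\ge1}(\operatorname{tr}\tilde T_r)^2\le1$.
- If $b,b',b''$ are distinct, it is at most $1/((d-1)(d-2))$, by exchangeability.

Summing over $b',b''\in H$ gives, for $1\le h\le d/2$,
$$\mathbb E\,q''(H)\le\big(\tfrac12+\epsilon^2+o(1)\big)\frac hd\le0.55\,\frac hd.$$

For matrices $V,V'$ with $h$ orthonormal columns,
$$\Big(\sum_r\|V^\top T_r''V-V'^\top T_r''V'\|_F^2\Big)^{1/2}\le2\Big(\sum_r\|T_r''(V-V')\|_F^2\Big)^{1/2}\le2\sqrt{\Delta\theta}\,\|V-V'\|_F.$$
So $\sqrt{q''(H)}$ is a $2\sqrt{\Delta\theta}$-Lipschitz function of the basis. It is unchanged when a column changes sign, so (F2) on $SO(d-1)$ applies. We obtain
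$$\mathbb P\big(q''(H)>0.6\,h/d\ \big|\ u\big)\le2\exp(-c'hd^{5/6}).$$
There are at most $d^h$ sets of size $h$. Hence, typically, $q''(H)\le0.6\,h/d$ for all $H$ with $1\le h\le d/2$. Since $(0.05+\sqrt{0.6})^2<0.7$, this and (11) prove (8).

**Step 4: Proof of (9).** Let $b'\ne b$, and keep the conditioning on $u$. The function $\|S''^{1/2}u_{b'}\|$ is $\sqrt{\Delta\theta}$-Lipschitz on the unit sphere of $u^\perp$. By (10), its mean square is
$$\frac1{d-1}\sum_{j\notin J}s_j(1-u_j^2)=\frac{1+o(1)}d.$$
By (F2), its variance is $O(\theta/d)$, so its mean is $(1+o(1))/\sqrt d$. By (F2) again, it falls below $\sqrt{0.9/d}$ with probability at most $2\exp(-c'd^{5/6})$. Since $S\succeq S''$, this proves (9) for $b'\ne b$.

For $b'=b$, drop the conditioning and write $u=x/\|x\|$ with $x$ standard Gaussian. Let $y_i=\min\{x_i^2,K\}$, where the constant $K$ is chosen so that $\mathbb Ey_i\ge0.99$. Then
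$$u^\top Su\ge\|x\|^{-4}\sum_ik_i^{-1}\sum_{j\in\mathbf{Pa}_i}y_iy_j.$$
The double sum has mean at least $0.98d$, and changing one $y_i$ changes it by at most $(\Delta+1)K^2$. By McDiarmid's inequality it is at least $0.97d$, except with probability $e^{-\Omega(d)}$. With the same exception, $\|x\|^2\le1.03d$. This proves (9), and hence part 1.

**Step 5: Parts 2 and 3.** For each fixed $W$, the matrix $U=RW$ is uniform. Part 2 thus follows from part 1 and Lemmas 7 and 8.

In the system of part 3, $v_b(\{b\})=(\sum_iu_i^3)^2$. The density of the first entry of $u$ is proportional to $(1-t^2)^{(d-3)/2}$. So that entry exceeds $2^{1/3}d^{-1/6}$ with probability at least $\exp(-O(d^{2/3}))$. Given this event, the cubes of the other entries have a nonnegative sum with probability at least $1/2$, by symmetry.

In that case $v_b(\{b\})\ge4/d$, and (2) gives $\psi(v_b(\{b\}))\ge1/d>\psi(1)/d$. A single self-loop then beats the empty graph at price $\psi(1)/d$. On the plateau, the empty graph is optimal at this price. ∎

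### A.4 Proof of Theorem 4

The $\mu_i$ are distinct nonconstant characters of $\{-1,1\}^d$, so they are centered and orthonormal. Flipping $a_\ell$ changes $\mu_i$ by $-2\mu_i$ for every $i\ne\ell$. These changes span the vectors supported on $\mathbf{Ch}_\ell$. No parent set contains another, so the graphical criterion holds.

For a rotation, $v_b([d])=1$ and $v_b([d]\setminus\{\ell\})=U_{\ell b}^2$. All other sets explain nothing.

**Part 1.** Condition (4) holds unless some $U_{\ell b}^2\ge1-1/d$. By (F1), this has probability at most $2d^2e^{-(d-1)/2}$. The budget $d^2-d$ is divisible by $d$, so Lemmas 7 and 8 apply.

**Part 2.** Call a column *aligned* if it equals $\pm e_j$ for some $j$. We show by induction that at least $t$ columns are aligned after round $t$.

An aligned factor can lose one edge at no cost. If $t$ columns are already aligned, the best graph attains the largest possible score, and the flow does not move.

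Otherwise exactly $t-1$ columns are aligned. Every feasible graph then removes two edges from one factor, at cost $\psi(1)$, or removes an edge from an unaligned factor. The cheapest removal of the second kind has a cost strictly between $0$ and $\psi(1)$. So a best graph removes the $t-1$ free edges and one edge from an action $\ell$ to an unaligned factor $b$, with $U_{\ell b}\ne0$.

The aligned terms of the score are at their maxima and have zero gradient. The gradient of the remaining nonconstant term, $\psi(U_{\ell b}^2)$, is a positive multiple of
$$U_{\ell b}\,(e_\ell u_b^\top-u_be_\ell^\top)\,U.$$
This flow rotates the plane spanned by $u_b$ and $e_\ell$, and $u_b$ converges to $\pm e_\ell$. Each aligned column $\pm e_j$ is orthogonal to $u_b$, so $j\ne\ell$. It is therefore orthogonal to this plane and stays fixed.

After round $d$, the matrix $U$ is a signed permutation. ∎

### A.5 Proofs of Theorem 5 and Proposition 6

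**Step 1: Conditional laws.** Different factors use independent digits. Also, a sum modulo one that contains an independent uniform variable is uniform and independent of its other terms.

Hence $\mu(A)\sim\mathcal N(0,I)$, and $X\sim\mathcal N(0,2I)$ for every $R$. When all actions but $a_\ell$ are fixed, $(\mu_i)_{i\in\mathbf{Ch}_\ell}$ is a nondegenerate Gaussian vector. This gives the assumptions of Thm. 1. The parent sets are distinct and of equal size, so the graphical criterion holds.

Let $H$ be a set of actions, $f$ of which are shared. Let $J_H$ be the set of factors whose key parents all lie in $H$. Then (F4) applies to $Y=X/\sqrt2$ and the $\sigma$-field of the actions in $H$, with
$$\Sigma_H=R^\top B_HR,\qquad B_H=\frac f{8p}\,I+\frac14\operatorname{diag}(\mathbf 1_{J_H}),\qquad\|B_H\|\le\frac12.$$
Thus $v_b(H)=\sum_{n\ge1}\langle t_n,\Sigma_H^{\otimes n}t_n\rangle$, where the tensors $t_n$ of $g_b$ do not depend on $R$.

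Call $H$ *neutral* if $J_H$ is empty or contains every factor. Then $\Sigma_H$ is a multiple of $I$. So if all parent sets of $\hat G$ are neutral, the function $\mathcal L(\cdot,\hat G)$ does not depend on $R$. The set of all actions is neutral, so condition (7) does not depend on $R$ either.

**Step 2: A neutral competitor.** Let $H$ be non-neutral, and put $h=|H|$ and $\rho=h/(8p)$. There is a neutral set $H'$ of size $h$ with $\Sigma_{H'}=\rho I$. If $h\le2p$, take $h$ shared actions. Otherwise take all keys and $h-2p$ shared actions.

The set $H$ contains at least one key of each pair $\{a_{t,0},a_{t,1}\}$, and it misses $k$ keys for some $1\le k\le p$. Hence $h=f+2p-k$, $|J_H|=2^{-k}d$ and $\frac18\le\rho\le\frac12$. For $p\ge4$,
$$\frac{\|B_H\|_F}{\sqrt d}\le\frac f{8p}+\frac{2^{-k/2}}4=\rho-\frac14\Big(1-\frac k{2p}-2^{-k/2}\Big)\le\rho-0.04.$$
The last inequality holds because the bracket is concave in $k$ and exceeds $0.16$ at $k=1$ and $k=p$.

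**Step 3: The competitor wins.** Apply Lemma 10 with $\epsilon=0.01$, and put $M=\lfloor c_1d\rfloor$. For $n\le M$, let $r=\lfloor M/n\rfloor$, so that $M/2\le nr\le M$. Then
$$\mathbb E\,\langle t_n,\Sigma_H^{\otimes n}t_n\rangle^r=\big\langle t_n^{\otimes r},(\mathbb E\,\Sigma_H^{\otimes nr})\,t_n^{\otimes r}\big\rangle\le(\rho-0.03)^{nr}\|t_n\|^{2r}.$$
By Markov's inequality, except with probability $0.98^{M/2}$,
$$\langle t_n,\Sigma_H^{\otimes n}t_n\rangle\le(\rho-0.02)^n\|t_n\|^2\le0.96\,\rho^n\|t_n\|^2.$$
We may assume $M\le d$. Take a union bound over $b$, over $n\le M$, and over the at most $2^{4p}=d^4$ sets $H$. For $n>M$, use $\|\Sigma_H\|\le\frac12$. Except with probability $d^6\,0.98^{M/2}$, every $b$ and every non-neutral $H$ satisfy
$$v_b(H)\le0.96\,v_b(H')+2^{-M}\operatorname{Var}g_b.$$

The set of all actions explains $\sum_n2^{-n}\|t_n\|^2$. Jensen's inequality and (7) therefore give
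$$\frac{v_b(H')}{\operatorname{Var}g_b}\ge\sum_n8^{-n}\frac{\|t_n\|^2}{\operatorname{Var}g_b}\ge\Big(\sum_n2^{-n}\frac{\|t_n\|^2}{\operatorname{Var}g_b}\Big)^3\ge e^{-3cd}.$$
Choose $c$ so that $0.04\,e^{-3cd}>2^{-M}$ and $d^6\,0.98^{M/2}\le e^{-cd}$ for large $d$. Then, with probability at least $1-e^{-cd}$, we have $v_b(H)<v_b(H')$ for all $b$ and all non-neutral $H$.

**Step 4: Conclusion.** On this event, any graph with a non-neutral parent set is strictly beaten by a graph with the same number of edges. So at every price and budget, the best graphs are the best among those with neutral parent sets. By Step 1, these graphs and their score functions do not depend on $R$. Lemma 7 proves Thm. 5. ∎

**Proof of Proposition 6.** For a rotation, Step 1 gives
$$v_b(H)=\frac f{4p}+\frac12\sum_{i\in J_H}U_{ib}^2.$$
By (F2) and a union bound, every column of $U$ has squared mass at least $1/4$ on every set $\{i:i_t=y\}$, except with probability $e^{-cd}$. We decrease $c$ if necessary.

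On this event, deleting a key edge from a graph that contains all key edges lowers $v_b$ by at least $1/8$. By (2), it lowers the score by at least $1/32$, so no key edge is unlocked. All parent sets of such graphs are neutral. Their score functions, and the costs of their shared edges, therefore do not depend on $R$.

These are default answers that keep every key edge locked, and the proof of Lemma 7 applies to them unchanged. ∎
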